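\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\re}{\operatorname{Re}}

\title{Characterization of the Exponential Distribution by Two or Three Linear Forms with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klebanov and Vol'kovich studied linear forms in two positive i.i.d.\ variables, with Bernoulli coefficients, whose distribution in the exponential case does not depend on the Bernoulli parameter. We show, without moment assumptions, that equality of the distributions for three values of the parameter always characterizes the exponential law, while equality for two values may not. Two values suffice if a coefficient can vanish, or if an inequality between logarithmic means holds. Heavy-tailed solutions exist for parameters arbitrarily close to every case of equality in it.
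\end{abstract}

\section{Introduction}

Linnik discovered that the identical distribution of two linear forms with constant coefficients need not characterize the normal law. The answer depends on the zeros of an exponential polynomial built from the coefficients, and additional zeros can produce additional distributions (see \cite[Chapter 2]{KLR}). With random coefficients, taking logarithms no longer makes the functional equation linear. Characterizations by such forms were obtained in \cite{ZKM,KKM} and, more recently, in \cite{K21,K22,F}. The case where one form is a single variable belongs to the theory of the smoothing transform \cite{DL}. Related equations for the exponential law are treated in \cite{Y,RR}. The work closest to ours is that of Klebanov and Vol'kovich \cite{KV}, who considered
\begin{equation}\label{form}
L(p)=c_pX+\bigl(a\varepsilon_p+b(1-\varepsilon_p)\bigr)Y,\qquad c_p=(1-p)a+pb .
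\end{equation}
Here $0\le a<b$, the variables $X,Y$ are positive and i.i.d., and $\p\{\varepsilon_p=1\}=p=1-\p\{\varepsilon_p=0\}$. For exponential $X$ the law of $L(p)$ does not depend on $p$. For $a=0$, Theorem 3.1 of \cite{KV} gives the converse. Its proof differentiates in $p$, and so it needs a continuum of forms.

We ask how many values of $p$ are really needed, a question we have not found in the literature. In general the answer is three. Two values suffice if $a=0$, and also if the logarithmic mean of $c_p,c_q$ does not exceed that of $a,b$. Our main result (Theorems \ref{counter} and \ref{sharp}) is that this condition is sharp at every case of equality: for suitable parameters arbitrarily near it, the relation $L(p)\eqd L(q)$ has heavy-tailed solutions. We also show that, among nontrivial identities between two forms in $X,Y$ whose nonnegative coefficient pairs take at most two values, no other one can hold for the exponential law without characterizing it. As by-products, questions 1) and 2) of \cite{KV} are answered without the moment conditions and the restrictions on parameters used there.

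\section{Exponential distribution and identically distributed forms with random coefficients}

Throughout, $X,Y$ are i.i.d.\ and almost surely positive, $f(s)=\E e^{-sX}$, and random coefficients are independent of $(X,Y)$. A relation is \emph{characteristic} if it holds exactly when $X$ is exponential, with arbitrary scale.

\begin{thm}\label{three}
For any $0\le a<b$ and $0<p_1<p_2<p_3<1$ the relation $L(p_1)\eqd L(p_2)\eqd L(p_3)$ is characteristic.
\end{thm}

\begin{proof}
We have
\begin{equation}\label{LT}
\E e^{-sL(p)}=f(c_ps)\bigl(pf(as)+(1-p)f(bs)\bigr).
\end{equation}
For exponential $X$ this equals $f(as)f(bs)$ for every $p$. Conversely, put $\varphi=1/f$ and write $p_2=(1-\theta)p_1+\theta p_3$. The last factor in (\ref{LT}) is affine in $p$, so the relation gives
\begin{equation}\label{tri}
\varphi(c_{p_2}s)=(1-\theta)\varphi(c_{p_1}s)+\theta\varphi(c_{p_3}s).
\end{equation}
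Thus $h(x)=\varphi(e^x)$ is a positive continuous solution of $h(x)=\int h(x+y)\,\pi(dy)$, where $\pi$ is a two-point probability measure and $\int e^y\pi(dy)=1$. By Deny's theorem \cite{D,RL}, every such solution is $g_0(x)+e^xg_1(x)$, where $g_0,g_1$ are continuous and have both atoms of $\pi$ as periods. Since $\varphi(0+)=1$, we get $g_0=1$. Then $g_1(\log s)=(\varphi(s)-1)/s$ has the limit $\E X\le\infty$ as $s\to0$, so $g_1$ is constant.
\end{proof}

The relation $aX+bY\eqd L(p)$ of question 1) in \cite{KV} leads to an equation of the type (\ref{tri}). It is a particular case of Theorem \ref{general} below. The relation
\begin{equation}\label{two}
L(p)\eqd L(q),\qquad 0<p<q<1,
\end{equation}
is harder, because its equation is quadratic in $\varphi$. We study three questions.
\begin{enumerate}
\item[1)] Is (\ref{two}) characteristic for $a=0$?
\item[2)] Is it characteristic for $a>0$?
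\item[3)] What happens for other forms whose coefficient pairs take at most two values?
\end{enumerate}

{\it The answer to question 1) is positive.}

\begin{thm}\label{zero}
If $a=0$, then (\ref{two}) is characteristic for all $0<p<q<1$.
\end{thm}

\begin{proof}
We compare $f$ with the whole exponential family, as in \cite{KKM,KV}, and then use a martingale, as is familiar for convolution equations \cite{DSW}. Take $b=1$ and write $f(s)=1/(1+s\lambda(s))$. The function $\lambda$ is positive and continuous, $\lambda(0+)=\E X\le\infty$, and $s\lambda(s)\to\infty$ as $s\to\infty$. By (\ref{LT}),
\begin{equation}\label{ratio}
\frac{f(s)}{\E e^{-sL(p)}}=1+\frac{ps\,(\lambda(ps)-\lambda(s))}{1+ps\lambda(s)} .
\end{equation}
Hence (\ref{two}) becomes
\begin{equation}\label{harm}
\lambda(\beta s)=\theta(s)\lambda(\alpha s)+(1-\theta(s))\lambda(s),\qquad
\theta(s)=1-\frac{\kappa}{1+\alpha s\lambda(s)},
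\end{equation}
with $\alpha=p$, $\beta=q$, $\kappa=1-p/q$. We show that (\ref{harm}) forces $\lambda$ to be constant whenever $0<\alpha<\beta<1$ and $0<\kappa<1$.

Let $S_n$ be the Markov chain which moves from $s$ to $\alpha s/\beta$ with probability $\theta(s/\beta)$, and to $s/\beta$ otherwise. Since $\theta(\infty)=1$, the bounded increments of $\log S_n$ have conditional mean at most a negative constant above some level $K$. So the chain visits $(0,K]$ infinitely often. After each visit it makes $j$ consecutive downward steps with probability at least $(1-\kappa)^j$. Therefore $\liminf S_n=0$ a.s.

By (\ref{harm}), $\lambda(S_n)$ is a positive martingale. Its finite a.s.\ limit must be $\lambda(0+)$, so $\E X<\infty$. Also $\lambda(\beta s)\le\lambda(\alpha s)+1/(\alpha s)$, and summing along geometric progressions shows that $\lambda$ is bounded at infinity. The martingale is thus bounded, and $\lambda(S_0)=\E X$ for every starting point $S_0$.
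\end{proof}

{\it We turn to question 2).} We first need a criterion. The use of the Mellin transform and of the function $\Delta$ in it follows Linnik.

\begin{thm}\label{crit}
Let $\mu$ be a finite signed measure on $[0,1]^d$, let $\nu$ be the sum of its $d$ marginals, and put $\Delta(z)=\int x^z\nu(dx)$ for $\re z>0$. Suppose that
\begin{equation}\label{gen}
\int f(x_1s)\cdots f(x_ds)\,\mu(dx)=0,\qquad s\ge0,
\end{equation}
holds for exponential $X$, and that the only positive zero of $\Delta$ is a simple zero at $1$. Suppose also that one of the following holds:
\begin{enumerate}
\item[a)] $\Delta(0+)\ne0$;
\item[b)] $\mu$ is concentrated on $[e^{-h},1]^d$ for some $h>0$, and the zero of the entire function $\Delta$ at the origin has order at most two.
\end{enumerate}
Then (\ref{gen}) is characteristic.
\end{thm}

\begin{proof}
The total mass of $\mu$ is zero. So if $f$ satisfies (\ref{gen}) and $u=1-f$, then
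\begin{equation}\label{lin}
\int u(xs)\,\nu(dx)=O(u(s)^2).
\end{equation}

{\it Step 1: $u(s)=O(s^\epsilon)$ as $s\to0$, for some $\epsilon>0$.}
Consider case a). If the claim fails, then $\limsup_{s\to0}u(xs)/u(s)=1$ for each $x\in(0,1)$. By monotonicity there are $s_n\to0$ with $u(xs_n)/u(s_n)\to1$ for all $x\in(0,1]$. Now (\ref{lin}) gives $\Delta(0+)=\nu((0,1])=0$, a contradiction.

In case b) put $v(t)=-\frac{d}{dt}\log f(e^t)>0$ and $K(t)=\int_{t-h}^tv$. Both are integrable at $-\infty$, and $K(-\infty)=0$. Dividing (\ref{gen}) by $f(s)^d$ and expanding, we obtain for $t\le0$
\begin{equation}\label{conv}
\int_{-h}^0v(t+y)W(y)\,dy=O(K(t)^2),\qquad W(y)=\nu([0,e^y]).
\end{equation}
Here $\int_{-h}^0W(y)e^{zy}dy=-\Delta(z)/z$, so $\int W$ and $\int yW$ are not both zero. For $t_0<t_1<0$ let $\omega(t)=1/\cosh\epsilon(t-t_0)$. Put $\psi=\omega$ if $\int W\ne0$, and $\psi(t)=\int_t^\infty\omega$ otherwise. As $|\omega'|\le\epsilon\omega$, in both cases
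\[
\int_{-h}^0W(y)\psi(t-y)\,dy=(c+O(\epsilon))\,\omega(t),\qquad c\ne0,
\]
uniformly in $t,t_0$. Fix a small $\epsilon$, multiply (\ref{conv}) by $\psi(t)$ and integrate over $t<t_1$. This gives
\[
\int_{-\infty}^{t_1}v\omega\le C_1e^{\epsilon t_0}+C\int_{-\infty}^{t_1}K^2\psi ,
\]
where the first term on the right comes from $[t_1-h,t_1]$. Constants denoted by $C$ are independent of $t_0,t_1$, and those denoted by $C_1$ are independent of $t_0$.

We have $\psi\le C$ everywhere and $\psi\le C\omega$ on $[t_0,\infty)$. Moreover, both $K(t_0)$ and $\int_{-\infty}^{t_1}K\omega$ are at most $C\int_{-\infty}^{t_1}v\omega$. Fix $t_1$ so that $K$ is small on $(-\infty,t_1]$. The integral over $[t_0,t_1]$ on the right is then absorbed by the left side, and
\[
K(t_0)\le C_1e^{\epsilon t_0}+C\int_{-\infty}^{t_0}K^2 .
\]
The right side increases with $t_0$, so it also bounds $K^*(t_0)=\sup_{t\le t_0}K(t)$. The last integral is $o(K^*(t_0))$ as $t_0\to-\infty$. Hence $K(t)=O(e^{\epsilon t})$, and $-\log f(e^t)=\sum_{j\ge0}K(t-jh)=O(e^{\epsilon t})$.

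{\it Step 2: $\E X<\infty$.}
Write $m_j=\E X^j$. For $n\ge0$ with $m_n<\infty$ put
\[
r_n(s)=(-1)^{n+1}\Bigl(f(s)-\sum_{j=0}^n\frac{m_j(-s)^j}{j!}\Bigr),\qquad
M_n(z)=\int_0^1r_n(s)\frac{ds}{s^{z+1}} .
\]
The function $r_n$ is positive and increasing. As $s\to0$ we have $r_n(s)=o(s^n)$ and $r_n(s)/s^{n+1}\to m_{n+1}/(n+1)!\le\infty$. So the abscissa of convergence $z_n$ of $M_n$ lies in $[n,n+1]$, and $z_0>0$ by Step 1. By Landau's theorem for nonnegative integrands \cite[Chapter II, Theorem 5b]{W}, the real point $z_n$ is a singularity of $M_n$. For $0<\re z<z_n$,
\begin{equation}\label{mellin}
\Delta(z)M_n(z)=\int_0^1\Bigl(\int r_n(xs)\,\nu(dx)\Bigr)\frac{ds}{s^{z+1}}
+\int_{(0,1]}x^z\int_x^1r_n(s)\frac{ds}{s^{z+1}}\,\nu(dx).
\end{equation}
The last term is holomorphic for $\re z>0$. For $n=0$, monotonicity gives $u(s)=O(s^y)$ for every $y<z_0$. By (\ref{lin}), the right side is then holomorphic for $0<\re z<2z_0$. Hence $\Delta(z_0)=0$, so $z_0=1$ and $M_0$ has a simple pole there. Thus $m_1=\lim_{z\uparrow1}(1-z)M_0(z)<\infty$.

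{\it Step 3: higher moments.}
Let $n\ge1$ and $m_n<\infty$. By (\ref{gen}), $\int r_n(xs)\nu(dx)$ is a polynomial of degree at most $n$ plus $O(s^{n+1})$. It is also $o(s^n)$, so the polynomial vanishes. The right side of (\ref{mellin}) is therefore holomorphic for $0<\re z<n+1$, and is $O(1/(n+1-z))$ as $z\uparrow n+1$. If $z_n<n+1$, then $z_n=n=1$ and $M_1$ has a pole at $1$, contrary to $r_1(s)=o(s)$. So $z_n=n+1$, and $\Delta(n+1)\ne0$ yields $m_{n+1}<\infty$.

Finally, the coefficient of $s^j$ in (\ref{gen}) expresses $\Delta(j)m_j$ through lower moments. Hence $X$ has the moments of the exponential law with mean $m_1$, and these determine that law.
\end{proof}

Denote the logarithmic mean by $\Lambda(x,y)=(y-x)/(\log y-\log x)$.

\begin{thm}\label{logmean}
If $a>0$ and
\begin{equation}\label{LM}
\Lambda(c_p,c_q)\le\Lambda(a,b),
\end{equation}
then (\ref{two}) is characteristic.
\end{thm}

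\begin{proof}
Take $b=1$. By (\ref{LT}), relation (\ref{two}) has the form (\ref{gen}) with
\[
\Delta(z)=c_q^z-c_p^z-(q-p)(b^z-a^z).
\]
By Descartes' rule, $\Delta$ has at most three real zeros, counted with multiplicity. It is positive near $-\infty$ and negative near $+\infty$, so it has exactly three: $0$, $1$ and some $\gamma$. Thus $\Delta$ is $-z(z-1)(z-\gamma)$ times a positive function, and $-\gamma$ has the sign of
\[
\Delta'(0)=(c_q-c_p)\bigl(1/\Lambda(c_p,c_q)-1/\Lambda(a,b)\bigr).
\]
Under (\ref{LM}) we have $\gamma\le0$, and case b) of Theorem \ref{crit} applies.
\end{proof}

When (\ref{LM}) fails, the positive zero $\gamma$ does not by itself provide a new solution. Indeed, for $a=0$ a second positive zero is usually present, and yet Theorem \ref{zero} holds. Our construction uses complex zeros as well.

Let $0<k<l<N$ be integers such that $l-k$ and $N$ are coprime and $m=k+l-N>0$. For $\rho>1$ choose $a,b,p,q$ so that
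\begin{equation}\label{lattice}
(a,c_p,c_q,b)=(1,\rho^k,\rho^l,\rho^N).
\end{equation}
Put
\[
R(w)=\frac{w^N-1}{w^l-w^k},\qquad P_t(w)=w^N-1-t(w^l-w^k),
\]
where $R(1)=N/(l-k)$ by continuity. Since $e^{im\theta/2}R(e^{i\theta})$ is real for real $\theta$,
\begin{equation}\label{inward}
\re\frac{wR'(w)}{R(w)}=-\frac m2<0\qquad\text{if } |w|=1,\ R(w)\ne0,\infty .
\end{equation}
In particular $R'(1)<0$. As $R(\infty)=\infty$, there is $\rho_0>1$ with $R(\rho_0)=R(1)$. It is unique by Descartes' rule, because $P_{R(1)}$ has a double zero at $1$. Since $\Lambda(a,b)/\Lambda(c_p,c_q)=R(\rho)/R(1)$, condition (\ref{LM}) means $\rho\ge\rho_0$.

\begin{thm}\label{counter}
Suppose there is a non-real $w_*$ with $|w_*|=1$ such that $R(w_*)$ is real and
\begin{equation}\label{cross}
R(1)<R(w_*)<\rho_0^mR(1).
\end{equation}
Then for every $\rho<\rho_0$ close enough to $\rho_0$, relation (\ref{two}) with the coefficients (\ref{lattice}) is not characteristic. More precisely, there is $\gamma\in(0,1)$ such that for every small $\delta>0$ it is satisfied by a variable $X$ which has a positive density on $(0,\infty)$, is within $O(\delta)$ of the standard exponential law in total variation, and has
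\[
\p\{X>x\}\sim\frac{\delta}{\Gamma(1-\gamma)}\,x^{-\gamma},\qquad x\to\infty .
\]
\end{thm}

For example, take $(k,l,N)=(7,20,21)$. Then $m=6$, $R(1)=21/13$ and $R(e^{i\pi/3})=2$. Also $R(3/2)<R(1)$, so $\rho_0>3/2$ and (\ref{cross}) holds. Thus the coefficients $1,\rho^7,\rho^{20},\rho^{21}$ give a characterization for all $\rho\ge\rho_0\approx1.612$, and fail to give one on an interval to the left of $\rho_0$.

\begin{proof}
For $\varphi=1/f$, relation (\ref{two}) reads $\mathcal B(\varphi)=0$, where
\begin{align*}
\mathcal B(\varphi)(s)={}&\varphi(c_qs)\bigl(p\varphi(bs)+(1-p)\varphi(as)\bigr)\\
&-\varphi(c_ps)\bigl(q\varphi(bs)+(1-q)\varphi(as)\bigr).
\end{align*}
Put $t=1/(q-p)=R(\rho)$ and $\varphi(s)=1+s+\eta(s)$. The equation becomes
\begin{equation}\label{nonlin}
\mathcal L\eta=t\,\mathcal B(\eta),
\end{equation}
where
\[
\mathcal L\eta(s)=(1+as)\eta(bs)-(1+bs)\eta(as)
-t\bigl((1+c_ps)\eta(c_qs)-(1+c_qs)\eta(c_ps)\bigr).
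\]
With $T\eta(s)=\eta(\rho s)$ we have $\mathcal L=P(T)+sQ(T)$, where $P=P_t$ and
\[
Q(w)=w^N-\rho^N-t(\rho^kw^l-\rho^lw^k)=\rho^NP_{\rho^mt}(w/\rho).
\]
Steps 1--3 produce a right inverse of $\mathcal L$, and Step 4 produces the distribution.

{\it Step 1: the zeros of $P$ and $Q$.}
All zeros are counted with multiplicity. Let $n$ be the number of zeros of $P_{R(1)}$ in $|w|\le1$. For $y>0$ the zeros of the monic polynomial $P_y(w)/(w-1)$ are the solutions of $R(w)=y$. By (\ref{inward}), those on the unit circle are simple and move strictly inward as $y$ increases. At $y=R(1)$ there are $n-1$ of them in the closed disc, and at $y=R(w_*)$ the points $w_*,\bar w_*$ enter it. So for $y>R(w_*)$ the polynomial $P_y$ has at least $n+1$ zeros in $|w|<1$.

As $\rho\uparrow\rho_0$, $t$ tends to $R(1)$ from below. The solution of $R(w)=t$ near $1$ is then $\rho^\gamma$, with $\gamma>0$ and $\gamma\to0$. Take $\rho$ so close to $\rho_0$ that $2\gamma<1$, that $\rho^mt>R(w_*)$, and that $P$ has at most $n$ zeros in $|w|\le\rho^{2\gamma}$. The last requirement can be met by continuity of the zeros. Write $n_P(\tau)$, $n_Q(\tau)$ for the numbers of zeros in $|w|<\tau$. We can now choose $\sigma\in(\gamma,2\gamma)$ and $\beta\in(\sigma,1)$ such that $P\ne0$ on $|w|=\rho^\sigma$, $Q\ne0$ on $|w|=\rho^\beta$, and
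\begin{equation}\label{surplus}
n_P(\rho^\sigma)\le n<n_Q(\rho^\beta).
\end{equation}

Next, $P$ and $Q$ have no common zero in $1<|w|<\rho$. To see this, consider the complex-valued affine function taking the values $1,w^N$ at $a,b$, and the one taking the values $w^k,w^l$ at $c_p,c_q$. If $P(w)=0$ their slopes agree, and if $Q(w)=0$ their constant terms agree. Write $|w|=\rho^y$ with $0<y<1$. The modulus of the common affine function is convex, and it equals the strictly concave function $x^y$ at four points. This is impossible.

{\it Step 2: the linear equation on a geometric progression.}
Let $V_y$ be the Banach space of sequences $(\eta_j)_{j\in\mathbb Z}$ with the norm $\sup_j|\eta_j|/(\rho^{\sigma j}+\rho^{yj})$, and let $T$ also denote the shift $(T\eta)_j=\eta_{j+1}$. For complex $s\ne0$ define $\mathcal L_s:V_\beta\to V_{1+\beta}$ by
\[
(\mathcal L_s\eta)_j=(P(T)\eta)_j+s\rho^j(Q(T)\eta)_j .
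\]
We claim that $\mathcal L_s$ is onto and has a finite-dimensional kernel.

After the weights are removed, $\mathcal L_s$ is a band matrix on $\ell^\infty(\mathbb Z)$. Its diagonals tend to those of $P(\rho^\sigma T)$ at $-\infty$ and to those of $sQ(\rho^\beta T)$ at $+\infty$. These two convolution operators are invertible, since their symbols do not vanish on the unit circle. Using their inverses on the two half-lines gives an inverse modulo compact operators. The same holds for the transposed matrix on $\ell^1(\mathbb Z)$, which is therefore Fredholm. It remains to prove that the transposed matrix is injective.

So let $\sum|\zeta_j|(\rho^{\sigma j}+\rho^{(1+\beta)j})<\infty$, and let $\sum\zeta_j(\mathcal L_s\eta)_j=0$ for all $\eta\in V_\beta$. The function $Z(w)=\sum\zeta_jw^j$ is holomorphic for $\rho^\sigma<|w|<\rho^{1+\beta}$. Taking $\eta_j=w^j$ gives
\begin{equation}\label{qdiff}
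P(w)Z(w)+sQ(w)Z(\rho w)=0,\qquad \rho^\sigma<|w|<\rho^\beta .
\end{equation}
Suppose $Z\not\equiv0$. Choose $\tau$ slightly above $\rho^\sigma$ so that $n_P(\tau)=n_P(\rho^\sigma)$ and none of the four functions in (\ref{qdiff}) vanishes on $|w|=\tau$. The number of zeros of $Z$ in $\tau<|w|<\rho\tau$ is the winding number of $Z(\rho w)/Z(w)$ along $|w|=\tau$. By (\ref{qdiff}) it equals $n_P(\tau)-n_Q(\tau)$.

On the other hand, $P$ does not vanish at the zeros of $Q$ in the smaller annulus $\tau<|w|<\rho^\beta$. By (\ref{qdiff}), each of them is a zero of $Z$ of at least the same multiplicity. Hence $n_P(\tau)-n_Q(\tau)\ge n_Q(\rho^\beta)-n_Q(\tau)$, contrary to (\ref{surplus}). The claim follows.

{\it Step 3: holomorphic solutions of the linear equation.}
Let $\Sigma=\{s\ne0:|\arg s|<3\pi/4\}$. Let $H_y$ be the Banach space of holomorphic functions on $\Sigma$ with the norm $\sup|\eta(s)|/(|s|^\sigma+|s|^y)$. We show, by the standard $\bar\partial$-correction, that $\mathcal L:H_\beta\to H_{1+\beta}$ has a bounded linear right inverse.

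For a function $\eta$ put $\hat\eta(s)=(\eta(\rho^js))_j$. The norm in $H_y$ is equivalent to the supremum of $\|\hat\eta(s)\|_{V_y}$ over $s\in\Sigma$ with $1\le|s|\le\rho$. Also $\widehat{\mathcal L\eta}(s)=\mathcal L_s\hat\eta(s)$ and $\mathcal L_{\rho s}T=T\mathcal L_s$. The map $\xi=\exp(2\pi i\log s/\log\rho)$ identifies the quotient of $\mathbb C\setminus(-\infty,0]$ by $s\sim\rho s$ with an annulus $\Omega$. The image $\Omega_0$ of $\Sigma$ is relatively compact in $\Omega$.

By Step 2, each $\mathcal L_{s_0}$ has a bounded right inverse $G_0$. Near $s_0$, the family $G_0(\mathcal L_sG_0)^{-1}$ is a holomorphic right inverse of $\mathcal L_s$. Consequently the kernels of $\mathcal L_s$, identified by $T$ over $s$ and $\rho s$, form a holomorphic vector bundle of finite rank on $\Omega$. Every such bundle on a noncompact Riemann surface is trivial \cite[Theorem 30.4]{Fo}. So the kernels have a holomorphic basis $e_i(s)$ with $e_i(\rho s)=Te_i(s)$. A partition of unity on $\Omega$ also gives a smooth family $G(s)$ of right inverses with $G(\rho s)T=TG(s)$.

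Let $h\in H_{1+\beta}$. Since $\mathcal L_s\,\partial G/\partial\bar\xi=0$, we may write
\[
\frac{\partial G}{\partial\bar\xi}(s)\,\hat h(s)=\sum_iu_i(\xi)e_i(s).
\]
The functions $u_i$ are well defined and smooth on $\Omega_0$. They are linear in $h$ and, by compactness, bounded by $C\|h\|$. Their Cauchy transforms
\[
U_i(\xi)=\frac1\pi\int_{\Omega_0}\frac{u_i(\xi')}{\xi-\xi'}\,d^2\xi'
\]
are also bounded by $C\|h\|$, and $\partial U_i/\partial\bar\xi=u_i$. Hence $G(s)\hat h(s)-\sum_iU_i(\xi)e_i(s)$ is holomorphic on $\Sigma$, and it is shifted by $T$ when $s$ is replaced by $\rho s$. It therefore equals $\hat\eta(s)$ for some $\eta\in H_\beta$, with $\mathcal L\eta=h$ and $\|\eta\|\le C\|h\|$. Set $\mathcal Gh=\eta$. Averaging $\mathcal G$ with its conjugate under the reflection $\eta(s)\mapsto\overline{\eta(\bar s)}$, we may assume that it commutes with this reflection.

{\it Step 4: construction of the density.}
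Seek $\eta=\delta s^\gamma+v$ with $v\in H_\beta$. Since $P(\rho^\gamma)=0$, we have $\mathcal Ls^\gamma=Q(\rho^\gamma)s^{1+\gamma}\in H_{1+\beta}$. Since $\sigma<2\gamma$ and $2\beta<1+\beta$, $\mathcal B$ is a bounded quadratic map from $\mathbb Cs^\gamma\oplus H_\beta$ to $H_{1+\beta}$. For small $\delta$ the map
\[
v\mapsto\mathcal G\bigl(t\mathcal B(\delta s^\gamma+v)-\delta Q(\rho^\gamma)s^{1+\gamma}\bigr)
\]
is thus a contraction of a ball of radius $C\delta$ in $H_\beta$. Its fixed point gives a solution of (\ref{nonlin}) which is real for $s>0$. From now on all constants are independent of $\delta$.

For small $\delta$ we have $|\eta(s)|\le|1+s|/2$ on $\Sigma$. Put $f=1/(1+s+\eta)$ and $F=f-1/(1+s)$. Then, throughout $\Sigma$,
\begin{equation}\label{est}
|F(s)|\le C\delta(1+|s|)^{\beta-2},\qquad |F(s)+\delta s^\gamma|\le C\delta|s|^\sigma .
\end{equation}
Let $\mathcal C$ consist of the rays $\arg s=\pm2\pi/3$, oriented upward, and put
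\[
g(x)=\frac1{2\pi i}\int_{\mathcal C}e^{sx}F(s)\,ds,\qquad x>0 .
\]
This function is real. By the first bound in (\ref{est}), $F$ is integrable on $\mathcal C$ and $|g|\le C\delta$. Fubini's theorem and Cauchy's formula show that the Laplace transform of $g$ is $F$. The second bound and Hankel's integral for $1/\Gamma$ give
\[
\Bigl|g(x)-\frac{\delta\gamma}{\Gamma(1-\gamma)}\,x^{-1-\gamma}\Bigr|\le C\delta x^{-1-\sigma}.
\]
As $\sigma>\gamma$, we have $g>0$ on a half-line $[x_0,\infty)$ which does not depend on $\delta$. On $(0,x_0)$ we have $e^{-x}+g(x)\ge e^{-x_0}-C\delta>0$ for small $\delta$. So $e^{-x}+g(x)$ is positive, its Laplace transform is $f$, and its integral is $f(0+)=1$. The two bounds on $g$ give the assertions on the tail and on total variation.
\end{proof}

Such examples approach every point where (\ref{LM}) is an equality.

\begin{thm}\label{sharp}
Let $a>0$ and $\Lambda(c_p,c_q)=\Lambda(a,b)$. Then every neighborhood of $(a,b,p,q)$ contains parameters for which (\ref{two}) is not characteristic.
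\end{thm}

\begin{proof}
Take $a=1$ and write $c_p=b^{y_1}$, $c_q=b^{y_2}$, $y=y_2-y_1\in(0,1)$. The function
\[
y(e^x-1)-(e^{y_2x}-e^{y_1x})
\]
has a double zero at $0$, and by assumption a zero at $x=\log b$. The latter is simple by Descartes' rule. At this zero
\[
e^{(y_1+y_2-1)x/2}=\frac{y\sinh(x/2)}{\sinh(yx/2)}>1,
\]
so $y_1+y_2>1$. A simple zero depends continuously on $y_1,y_2$. Hence if $k/N\to y_1$ and $l/N\to y_2$, then eventually $m>0$, $\rho_0^N\to b$, and the two ends of (\ref{cross}) tend to $1/y$ and $b^{y_1+y_2-1}/y$.

Choose an odd prime $r$ and integers $n_1,n_2$ not divisible by $r$ so that the ratio $\sin(2\pi n_1/r)/\sin(2\pi n_2/r)$ lies strictly between these limits. This is possible for every large $r$. Let $N\to\infty$ through primes congruent to $2n_1$ modulo $r$ (Dirichlet's theorem). Take $k\equiv n_1-n_2$ and $l\equiv n_1+n_2$ modulo $r$, with $k/N\to y_1$ and $l/N\to y_2$. Then $l-k$ and $N$ are coprime, and $R(e^{2\pi i/r})$ equals the chosen ratio. So (\ref{cross}) holds for large $N$. Apply Theorem \ref{counter} with $\rho$ sufficiently close to $\rho_0$.
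\end{proof}

{\it It remains to answer question 3).} Consider nonnegative random coefficients and the relation
\begin{equation}\label{AB}
AX+BY\eqd A'X+B'Y .
\end{equation}
Call it nontrivial if the unordered pairs $\{A,B\}$ and $\{A',B'\}$ have different laws.

\begin{thm}\label{general}
Suppose that (\ref{AB}) is nontrivial and holds for exponential $X$.
\begin{enumerate}
\item[i)] If $(A',B')$ is nonrandom, then (\ref{AB}) is characteristic, whatever the law of $(A,B)$.
\item[ii)] If each pair takes at most two values, then either (\ref{AB}) is characteristic, or it is equivalent to a relation (\ref{two}) in which $a>0$ and (\ref{LM}) fails.
\end{enumerate}
\end{thm}

\begin{proof}
For standard exponential variables, $(X,Y)=S(U,1-U)$, where $U$ is uniform on $(0,1)$ and $S$ is an independent gamma variable. The characteristic function $\Gamma(2+it)$ of $\log S$ has no zeros, so $S$ can be cancelled:
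\begin{equation}\label{unif}
UA+(1-U)B\eqd UA'+(1-U)B' .
\end{equation}

i) Let $(A',B')=(a,b)$ with $a\le b$. By (\ref{unif}), $A,B\in[a,b]$ and $\E(A+B)=a+b$. Nontriviality gives $a<b$, and then $A\ne B$ a.s., because the law in (\ref{unif}) has no atoms. By nontriviality again, one of $A,B$ lies in $(a,b)$ with positive probability. Hence
\[
\phi(a)+\phi(b)-\E\phi(A)-\E\phi(B)>0
\]
for every $\phi$ which lies strictly below its chord on $(a,b)$. Apply this to $x^z$ for $z>1$, to $-x^z$ for $0<z<1$, and to $x\log x$. Apply it also to $-\log x$ if $a>0$, and to $-\mathbf 1_{\{x>0\}}$ if $a=0$. After scaling to $b=1$, we obtain the hypotheses of Theorem \ref{crit}.

ii) For $x\le y$ let $w(x,y)=\p(\{A,B\}=\{x,y\})-\p(\{A',B'\}=\{x,y\})$. Comparing atoms and densities in (\ref{unif}), we get $w(x,x)=0$ and
\[
\sum_{x<y}\frac{w(x,y)}{y-x}\,\mathbf 1_{[x,y]}=0\quad\text{a.e.}
\]
Regard the pairs with $w\ne0$ as the edges of a graph. There are at most four edges, and every vertex has degree at least two, since the jumps of the sum must cancel. So the graph is a cycle $(y_i)$ of length three or four. The cancellation of jumps determines $w$ up to a factor, and (\ref{AB}) is equivalent to
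\[
\sum_i(y_{i+1}-y_i)f(y_is)f(y_{i+1}s)=0 .
\]
A cycle of length three gives a relation covered by i). For four vertices $x_1<x_2<x_3<x_4$ there are three cycles. The cycle $(x_1,x_2,x_3,x_4)$ has three terms of the same sign, so it does not occur. For $(x_1,x_3,x_2,x_4)$ the function $\Delta$ is proportional to
\[
\frac{x_4^z-x_3^z}{x_4-x_3}-\frac{x_2^z-x_1^z}{x_2-x_1},
\]
and the convex functions used in i) again verify the hypotheses of Theorem \ref{crit}. The cycle $(x_1,x_2,x_4,x_3)$ gives (\ref{two}) with $(a,c_p,c_q,b)=(x_1,x_2,x_3,x_4)$. Theorems \ref{zero} and \ref{logmean} complete the proof.
\end{proof}

For $a=0$, part i) is an instance of the known uniqueness of fixed points of the smoothing transform \cite{DL}.

\section{Concluding remarks}

The same arguments settle question 2) of \cite{KV}, on geometric sums. It was answered there for $q=1-p$, and otherwise assuming that all moments exist and that $q^{j-1}\ne p+(1-p)^j$ for all integers $j\ge2$.

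\begin{thm}
Let $X_1,X_2,\ldots$ be independent copies of the positive variable $X$. Let $J$ be independent of them, with $\p\{J=j\}=q(1-q)^{j-1}$ for $j\ge1$. For all $p,q\in(0,1)$ the relation
\[
(1-p)X+\varepsilon_pY\eqd q(X_1+\cdots+X_J)
\]
is characteristic.
\end{thm}

\begin{proof}
Put $\alpha=1-p$. The left side is distributed as $L(\alpha)$ with $a=0$, $b=1$. In the notation of Theorem \ref{zero}, the right side has Laplace transform
\[
\frac{qf(qs)}{1-(1-q)f(qs)}=\frac1{1+s\lambda(qs)} .
\]
By (\ref{ratio}), the relation is (\ref{harm}) with $\beta=q$ and $\kappa=p$. Every constant $\lambda$ satisfies it. If $q>\alpha$, we have already proved that $\lambda$ must be constant.

If $q\le\alpha$, clearing the denominator gives an equation (\ref{gen}) with $d=3$ and $\Delta(z)=q(\alpha^z+p)-q^z$. The function $q^{-z}\Delta(z)$ has a positive derivative and vanishes at $1$. So case a) of Theorem \ref{crit} applies.
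\end{proof}

We have not classified all the parameters which violate (\ref{LM}). Our counterexamples lie near the surface of equality, and their coefficients are powers of one number. They all have infinite mean, and near that surface this is unavoidable. Indeed, Step 3 in the proof of Theorem \ref{crit} involves only the zeros of $\Delta$ in $[1,\infty)$, so for $\gamma<1$ every solution of (\ref{two}) with finite mean is exponential. We do not know whether two values of the parameter always suffice when $\E X<\infty$.

\end{document}
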